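\documentclass[11pt,oneside,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ar}{\mathrm{ar}}
\newcommand{\Pone}{\#\mathrm{P}_1}
\newcommand{\FP}{\mathrm{FP}}

\begin{document}

\title{Exact Capacities of Two-Dimensional Codes\\ with Strong Spatial Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which real numbers can be the capacity of a two-dimensional code with \emph{strong spatial mixing} (SSM). For every $x$ in a large class $\K$ of reals and every sufficiently large integer $m$, we construct a nearest-neighbor code with a safe symbol that exhibits SSM and has capacity exactly $x+m$. The alphabet depends on $x$ and $m$, and an unbounded shift $m$ is unavoidable for such codes. The class $\K$ is a real closed field which is also closed under $\exp$, $\ln$ and the trigonometric functions, so it contains all algebraic and all closed-form reals. It also contains numbers whose digits list the values of an arbitrary unary counting function. As a consequence we determine the complexity of the capacity under SSM. A polynomial-time approximation scheme was known for these codes. We show that their capacities can all be computed in time polynomial in the \emph{number of digits} if and only if $\Pone\subseteq\FP$.
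\end{abstract}

\section{Introduction}

The capacity $C$ of a constrained code is the number of bits that it stores per site. In one dimension the possible values are well understood. The growth constant $2^C$ is the leading eigenvalue of an integer matrix, and Lind~\cite{lind} determined exactly which algebraic integers occur. In particular $n$ digits of $C$ can be computed in time $\mathrm{poly}(n)$. In two dimensions all of this fails: by a theorem of Hochman and Meyerovitch~\cite{hm}, every nonnegative real that is computable from above is a capacity.

The codes of~\cite{hm} are extremely rigid, whereas the codes used in practice tend to forget their boundary conditions. Wang, Yin and Zhong~\cite{wyz} raised the problem of classifying the capacities that can be computed efficiently, and approached it through \emph{strong spatial mixing} (SSM). For codes given by hard (independent set) constraints, SSM yields a polynomial-time approximation scheme (PTAS), which attains error $\epsilon$ in time $\mathrm{poly}(1/\epsilon)$~\cite{gk,mp,wyz}.

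This leaves open how much of the one-dimensional picture SSM restores. Does it force any arithmetic structure on the capacity? The growth constant of hard hexagons, for instance, is algebraic according to Baxter's solution~\cite{baxter,joyce}. And can the PTAS, whose cost is exponential in the number of digits, be replaced by a polynomial-time algorithm?

The usual way to show that capacities are complicated is to embed a computation in a hierarchical tiling. SSM excludes such long-range order. Any computation must take place in rare finite islands. These islands compete for space, and their interaction changes the capacity by an amount that is as hard to control as the capacity itself.

\subsection{Contributions}

We consider nearest-neighbor codes over a finite alphabet with a safe symbol, and call them \emph{hard codes}. In Section~\ref{sec:K} we define a class $\K$ of reals by weighted counting of words. We prove the following.
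\begin{enumerate}
\item For every $x\in\K$ and every sufficiently large integer $m$, the number $x+m$ is the capacity of a hard code with SSM (Theorem~\ref{thm:main}). The rate of mixing can be made as fast as we like.
\item $\K$ is a real closed field, closed under $\exp$, $\ln$, $\sin$, $\cos$ and $\arctan$ (Theorem~\ref{thm:field}). Thus, for large $m$, hard codes with SSM attain the capacities $m+\frac13$, $m+\sqrt2$ and $m+\pi$, and also the growth constants $2^m/3$, $2^m\sqrt2$ and $2^m\pi$.
\item The capacity of every hard code with SSM is computable in time polynomial in the number of digits, given an oracle in $\Pone$. Conversely, every function in $\Pone$ is polynomial-time equivalent to one such capacity (Theorem~\ref{thm:complexity}).
\end{enumerate}
The shift by $m$ is necessary. A hard code with $q$ symbols has capacity at least $\frac12\log_2q$, because one color class of the checkerboard can be filled freely. So only finitely many capacities lie below any given bound.

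The main new ingredient is an exactly solvable gas of two-dimensional islands. We start from independent random jobs, one at each site, and \emph{park} them deterministically in disjoint regions whose area is proportional to their total size. Parking only regroups independent variables, so it leaves the growth constant unchanged. We choose the regions so that the outcome can be recognized by local rules, and so that each region has room to evaluate the weight of its own jobs.

\subsection{Related work}

Approximation schemes for capacities under mixing assumptions were given by Gamarnik and Katz~\cite{gk}, Pavlov~\cite{pavlov}, and Marcus and Pavlov~\cite{mp}. In~\cite{wyz}, SSM was established for the hard-hexagon and read/write isolated memory constraints. Our upper bound on the complexity is a direct consequence of the cavity formula of~\cite{gk}.

The closest realization theorems concern topological notions of mixing, which are much weaker than SSM. Pavlov and Schraudner~\cite{ps} realized a large class of computable numbers by block gluing shifts of finite type in dimension at least three. Gangloff and Sablik~\cite{gs} showed that in two dimensions the theorem of~\cite{hm} survives block gluing with a linear gap. We know of no earlier realization theorem under SSM.

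Several of our tools are standard. We use a holographic change of basis~\cite{valiant-hol}, the contraction argument of Dobrushin~\cite{dobrushin}, the cluster expansion~\cite{kp}, the coding of trees by {\L}ukasiewicz words~\cite{raney}, and a divide-and-conquer layout of linear area, as in~\cite{leiserson}. The class $\K$ is similar in spirit to the constants simulated by Buffon machines~\cite{fps}, and its definition borrows the notion of a mergeable summary~\cite{merge}.

\section{Preliminaries}

\subsection{Two-dimensional codes from hard constraints}

A \emph{code} is given by a finite alphabet and two sets of forbidden pairs, one for horizontal and one for vertical neighbors. A \emph{codeword} on $U\subset\Z^2$ is an assignment of symbols to $U$ that contains no forbidden pair. If $N_n$ is the number of codewords on an $n\times n$ square, the \emph{capacity} is
\[
C=\lim_{n\to\infty}\frac{\log_2N_n}{n^2}.
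\]
A symbol is \emph{safe} if it occurs in no forbidden pair, and a code with a safe symbol $0$ is \emph{hard}. The codewords of a hard code are the independent sets of a periodic graph: put a clique on the nonzero symbols at every site, and add an edge for every forbidden pair. The hard-square constraint is the basic example.

\subsection{Spatial mixing}

Let $U\subset\Z^2$ be finite, and let $\sigma$ assign symbols to its outer boundary $\partial U$. Denote by $\mu_{U,v}^\sigma$ the distribution of the symbol at $v$ in a uniformly random codeword on $U$ compatible with $\sigma$.

\begin{Def}
A hard code exhibits \emph{SSM with rate $\gamma>0$} if there is a constant $\beta$ such that for all finite $U$, all $v\in U$ and all boundary conditions $\sigma,\tau$,
\[
\|\mu_{U,v}^\sigma-\mu_{U,v}^\tau\|_{\mathrm{TV}}\le\beta e^{-\gamma\,\dist(v,\Delta)},
\]
where $\Delta\subseteq\partial U$ is the set of sites at which $\sigma$ and $\tau$ differ.
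\end{Def}

The shape of $U$ is arbitrary. As in~\cite{mp}, a boundary condition fixes the whole symbol at a site.

\subsection{Mergeable languages}\label{sec:K}

\begin{Def}
A language $L\subseteq\Sigma^*$ is \emph{mergeable} if every word $w\in\Sigma^*$ can be given a binary \emph{summary} $s(w)$ of length $O(1+|w|^{1/4})$ such that multitape Turing machines can, in time $O(1+|w|^{1/4})$,
\begin{itemize}
\item compute $s(w)$ from $s(u)$ and $s(v)$ whenever $w=uv$, and
\item decide from $s(w)$ whether $w\in L$.
\end{itemize}
\end{Def}

\begin{Def}
A \emph{scheme} is a mergeable language $L$ over a finite alphabet $\Sigma$, together with dyadic rational weights $\omega(a)$, $a\in\Sigma$, whose \emph{norm} $\sum_a|\omega(a)|$ is less than $1$. The weight $\omega(w)$ of a word is the product of the weights of its letters. The \emph{value} of the scheme is the absolutely convergent sum $\sum_{w\in L}\omega(w)$. The class $\K$ consists of all finite linear combinations, with dyadic rational coefficients, of values of schemes.
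\end{Def}

For example, $\K$ contains every real whose $n$-th binary digit is computable from $n$ in time $O(n^{1/4})$. Use one letter of weight $\frac12$, and let the summary be the length of the word.

A scheme is \emph{headed} if some letters are declared \emph{heads}, and every word of $L$ begins with a head and contains no other head. We build summaries with three devices.
\begin{enumerate}
\item[(S1)] We may keep several summaries side by side, count letters in binary, record the action of the word on a finite automaton, and replace letters by fixed words.
\item[(S2)] If $L$ is headed, then $L^*$ is mergeable. Cut a word before each head. Keep the summaries of the first and last pieces, and one bit saying whether all other pieces are in $L$. Suppose each piece $w$ has an integer score $O(|w|)$, computable from $s(w)$ within the time bound. Then we may also keep the sum and the least partial sum of the scores of the inner pieces.
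\item[(S3)] Suppose every factor of length $n$ of a word of the language has at most $cn^{1/p}$ \emph{special} letters, for integers $c,p$. We may list the special letters, with the letter counts preceding each of them, or record a failure if some factor breaks the bound. Merging takes time polynomial in the length of the list, which is within the time bound when $p$ is large.
\end{enumerate}

\section{The class $\K$}

\begin{Thm}\label{thm:field}
$\K$ is a field that contains every real number algebraic over it. It is closed under $\exp$, $\sin$, $\cos$ and $\arctan$, and under $\ln$ of positive arguments.
\end{Thm}

It follows that $\K+i\K$ is closed under the complex exponential and logarithm. Hence $\K$ contains every real closed-form number in the sense of Chow~\cite{chow}. The proof uses the following normal form.

\begin{Lem}\label{lem:small}
Let $x\in\K$ and $0<\epsilon<1$. Then $x$ is the sum of a dyadic rational and the value of a headed scheme of norm less than $\epsilon$. If $|x|<\epsilon$, then $x$ itself is the value of such a scheme.
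\end{Lem}

\begin{proof}
Let $x$ be $d$ times the value of a scheme of norm $\rho$, and fix a large $B$. The words shorter than $B$ contribute a dyadic rational. Every other word splits uniquely into a first factor with length in $[B,2B)$ and factors of length $B$. Use these factors as new letters, with the first ones as heads, and multiply the weights of the heads by $d$. The new norm is at most $|d|\rho^B/(1-\rho)+\rho^B$, which tends to $0$. For a linear combination, take a union over disjoint alphabets. For the last claim, take $B$ so large that the dyadic part is close to $x$, and add it as a one-letter word.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Concatenating two schemes of small norm over disjoint alphabets multiplies their values. So $\K$ is a ring by Lemma~\ref{lem:small}.

\emph{Power series.} Let $y\in\K$ with $|y|<\frac18$ be the value of a headed scheme $L$ of norm less than $\frac18$. The value of $L^*$ is $1/(1-y)$. Every nonzero $x\in\K$ has a dyadic multiple close to $1$, so $\K$ is a field.

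Add a letter $z$ of weight $\frac12$. Consider the words $w_1\cdots w_nz^i$ such that $n\ge2$, each $w_k$ is in $L$, and the $i$-th binary digit of $1/n$ is $1$. This digit is computable in time polylogarithmic in $n+i$, by modular exponentiation. So the language is mergeable, and its value is $\sum_{n\ge2}y^n/n$. Restricting $n$ to residue classes shows that $\ln(1+y)$ and $\arctan y$ are in $\K$. The addition formulas extend this to all arguments.

\emph{Implicit functions.} Take a headed scheme of norm $\rho$ whose heads have total absolute weight $h$. Suppose each word $w$ has an \emph{arity} $\ar(w)\ge0$ that is a score as in (S2), and let $g_n$ be the total weight of the words of arity $n$. Consider the concatenations $w_1\cdots w_k$ in which the partial sums of $\ar(w_i)-1$ first become negative at $i=k$. They form a mergeable language, and they list in preorder the plane trees in which a node with $n$ children carries a word of arity $n$. The value $u\in\K$ of this language therefore satisfies
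\begin{equation}\label{eq:tree}
u=\sum_{n\ge0}g_nu^n,\qquad |u|\le\frac h{1-\rho}.
\end{equation}

Let $\xi$ be a simple real root of $P\in\K[X]$. Choose a small dyadic $\eta$, and then a dyadic $d$ much closer to $\xi$. The equation $P(d+\eta u)=0$ takes the form $u=\sum_{n\ne1}g_nu^n$ with $g_n\in\K$ and $\sum|g_n|<\frac14$. Represent the $g_n$ by Lemma~\ref{lem:small} over disjoint alphabets. Then \eqref{eq:tree} gives a root $d+\eta u\in\K$ with $|u|\le\frac13$, which must be $\xi$. Minimal polynomials have simple roots, so $\K$ contains every real algebraic over it.

Finally let $f(v)=v+\sum_{n\ge2}\varepsilon_nv^n/n$ be $\ln(1+v)$ or $\arctan v$, so that $\varepsilon_n\in\{0,\pm1\}$ is periodic. Let $\eta=\frac1{16}$, and let $y\in\K$ with $|y|<\eta^2$. The equation $f(\eta u)=y$ reads
\[
u=\frac y\eta-\sum_{n\ge2}\frac{\varepsilon_n\eta^{n-1}}nu^n .
\]
Represent $y/\eta$ by Lemma~\ref{lem:small}, with norm less than $\eta$. For $\varepsilon_n\neq0$, let a word of arity $n$ consist of a head of weight $-\varepsilon_n\eta$, then $n-2$ copies of a letter of weight $\eta$, and then $z^i$, where the $i$-th digit of $1/n$ is $1$. Here $\rho\le\frac34$ and $h\le\frac3{16}$. So \eqref{eq:tree} gives $f^{-1}(y)=\eta u\in\K$. Thus $e^y$ and $\tan y$ are in $\K$ for small $y$, and the doubling formulas finish the proof.
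\end{proof}

\section{Realizing capacities with SSM}

\begin{Thm}\label{thm:main}
Let $x\in\K$ and $\gamma>0$. For every sufficiently large integer $m$ there is a hard code that exhibits SSM with rate $\gamma$ and has capacity exactly $x+m$.
\end{Thm}

We first allow negative weights. A \emph{tile system} consists of a finite set $\Gamma\ni0$ of colors and a weight $\mathsf w(\tau)$ for every \emph{tile} $\tau=(\tau_E,\tau_N,\tau_W,\tau_S)\in\Gamma^4$. Its partition function $Z_n$ is a sum over the edge colorings of an $n\times n$ array of squares in which all boundary edges have color $0$. Each coloring contributes the product of the weights of its $n^2$ tiles. The tile $\mathbf0=(0,0,0,0)$ is \emph{blank}. The theorem follows from this main lemma.

\begin{Lem}\label{lem:main}
For every positive $y\in\K$ there is an integer $e$ with the following property. For arbitrarily large powers of two $Q$, there is a tile system with dyadic weights such that $|\Gamma|\le Q/2$, $\mathsf w(\mathbf0)>0$,
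\begin{equation}\label{eq:small}
\sum_{\tau\ne\mathbf0}|\mathsf w(\tau)|\le Q^{-4}\,\mathsf w(\mathbf0),
\end{equation}
$Z_n>0$ for all $n$, and $n^{-2}\log_2Z_n\to\log_2y-e$.
\end{Lem}

\subsection{From signed tiles to hard codes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:field}, $y=2^x$ is in $\K$. Apply Lemma~\ref{lem:main} with $Q\ge48e^\gamma$.

Take a set of $Q$ \emph{ports} that contains a port $*$ and two ports $c^+,c^-$ for every color $c\ne0$. Define a symmetric matrix by $A(a,a')=0$ if $a=a'\ne*$, and $A(a,a')=1$ otherwise. Write $\mathbf e_a$ for the unit vectors, and put
\[
\boldsymbol\ell_0=\mathbf1,\qquad \mathbf r_0=\mathbf1+\tfrac{Q-1}Q\mathbf e_*,\qquad
\boldsymbol\ell_c=\mathbf e_{c^+}-\mathbf e_{c^-},\qquad \mathbf r_c=-\tfrac{Q^2}2\boldsymbol\ell_c\quad(c\ne0).
\]
We have $A\boldsymbol\ell_c=-\boldsymbol\ell_c$ for $c\ne0$, and $\mathbf1^TA\mathbf1=Q^2-Q+1$. Hence
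\begin{equation}\label{eq:dual}
\boldsymbol\ell_c^TA\,\mathbf r_{c'}=Q^2\cdot[c=c']\qquad\text{for all }c,c'\in\Gamma.
\end{equation}
For a quadruple of ports $a=(a_E,a_N,a_W,a_S)$, let
\[
M(a)=2^k\sum_\tau\mathsf w(\tau)\,\boldsymbol\ell_{\tau_E}(a_E)\,\boldsymbol\ell_{\tau_N}(a_N)\,\mathbf r_{\tau_W}(a_W)\,\mathbf r_{\tau_S}(a_S).
\]
This is an integer for all large $k$. By \eqref{eq:small}, it lies between $\frac34$ and $\frac{17}4$ times $2^k\mathsf w(\mathbf0)$. So the $M(a)$ are positive and within a factor $6$ of each other.

Our alphabet has $M(a)$ symbols with ports $a$. Two adjacent symbols are forbidden if their facing ports are equal and different from $*$. A symbol with ports $(*,*,*,*)$ is safe.

\emph{Capacity.} Count the $n\times n$ codewords with an extra factor for each boundary port $a$. The factor is $(A\mathbf r_0)(a)$ on the east and north sides, and $(A\boldsymbol\ell_0)(a)$ on the other two. These factors lie in $[1,2Q]$, so they change the count by $2^{O(n)}$. Expanding $M$ and applying \eqref{eq:dual} on all $2n(n+1)$ edges, we find that the weighted count is $2^{kn^2}Q^{4n(n+1)}Z_n$. So the capacity is $x-e+k+4\log_2Q$, and $k$ can be any large integer.

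\emph{Mixing.} Consider the distribution of a symbol given its four neighbors. Without the constraint from one neighbor, the port facing that neighbor takes each value with probability at most $6/Q$. So changing this neighbor moves the distribution by at most $12/Q$ in total variation.

Run the heat-bath dynamics on $U$ under two boundary conditions, couple each update optimally, and take a stationary distribution of the pair. Both chains are irreducible because of the safe symbol, so this couples the two uniform distributions. The probabilities $p_u$ of disagreement satisfy $p_u\le\frac{12}Q\sum_{u'\sim u}p_{u'}$ for $u\in U$, and vanish on $\partial U\setminus\Delta$. Iterating gives $p_v\le(48/Q)^{\dist(v,\Delta)}$.
\end{proof}

The rest of this section proves Lemma~\ref{lem:main}. Choose $e$ so that $\kappa=2^{-e}y<\frac1{20}$. By Lemma~\ref{lem:small}, $\kappa$ is the value of a headed scheme $L$ of the following form. One letter $\circ$ has weight $\alpha\in(0,\frac1{16})$ and occurs only in the one-letter word $\circ\in L$. The other letters have total absolute weight at most $\alpha/100$.

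For complex $|\zeta|<2$, replace every negative letter weight $\omega(a)$ by $\zeta|\omega(a)|$, and let $\kappa(\zeta)$ be the resulting sum over $L$. Then $\kappa=\kappa(-1)$, and no weight is negative for $0<\zeta<1$. For all $|\zeta|<2$ the norm is at most $\frac18$, and the words other than $\circ$ have total absolute weight at most $\alpha/10$. We fix a large integer $B$ and put $\delta=4^{-B}$. Implicit constants may depend on the scheme, but never on $B$ or $\zeta$.

\subsection{The parking process}

A \emph{profile} is a function $g:\Z\to\Z_{\ge0}$ with $|g(x+1)-g(x)|\le1$. It records the filled height of each column. Let $g(v)=0$, let $j\ge1$, and put $r=r_j=16^j$. The \emph{tips} $x_L<v<x_R$ are the columns nearest to $v$ on each side that satisfy $2g(x)+|x-v|\ge r$. The \emph{roof} is
\[
G(x)=\min\{g(x_L)+x-x_L,\ g(x_R)+x_R-x\},\qquad x_L\le x\le x_R .
\]
The \emph{lot} of level $j$ with \emph{root} $v$ is the region between the profile and the roof,
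\[
T_j=\{(x,i):x_L<x<x_R,\ g(x)\le i<G(x)\}.
\]
We also put $T_0=\{(v,0)\}$ and call it a \emph{unit}. The roof agrees with $g$ at the tips, so filling a lot gives a new profile. The tips are found with slope $\frac12$ and the roof has slope $1$. This keeps the ends of a lot thick enough to carry information.

\begin{Lem}\label{lem:lot}
Let $j\ge1$ and $r=r_j$.
\begin{enumerate}
\item[(a)] Each tip is at distance between $r/3$ and $r$ from $v$, and has height at most $(r+2)/3$. Moreover $g(x_L)\ge g(x_L+1)$ and $g(x_R)\ge g(x_R-1)$.
\item[(b)] The roof rises for at least $\lfloor r/3\rfloor$ steps from each tip. For $x_L<x<x_R$ we have $G(x)-g(x)>\frac12\dist(x,\{x_L,x_R\})$.
\item[(c)] $T_{j-1}\subset T_j$, $G\le r+1$, and $2|T_{j-1}|\le|T_j|\le3r^2$.
\end{enumerate}
\end{Lem}

\begin{proof}
Put $p=v-x_L$, $q=x_R-v$, $h_L=g(x_L)$ and $h_R=g(x_R)$. A step away from $v$ changes $2g(x)+|x-v|$ by $-1$, $1$ or $3$, and the step onto a tip increases it. So $r\le2h_L+p\le r+2$. Also $h_L\le p\le r$, and the same holds on the right. This gives (a).

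The two lines forming the roof meet at distance $(p+q+h_R-h_L)/2\ge(q+h_R)/2\ge(r+q)/4\ge r/3$ from $x_L$. Between the tips we have $2g(x)<r-|x-v|$, while
\[
2(h_L+x-x_L)\ge r-p+2(x-x_L)\ge r-|x-v|+(x-x_L).
\]
By symmetry this gives (b).

As $j$ grows the tips move outward, and this can only raise the roof. So the lots are nested. Next, $G\le(h_L+p+h_R+q)/2\le r+1$, so $|T_j|\le(2r-1)(r+1)\le3r^2$. Summing the bound in (b) gives $|T_j|\ge(p+q)^2/8\ge r^2/18$. Since $r_{j+1}=16r_j$, (c) follows.
\end{proof}

Let $\Lambda=[0,N)^2$. Assign a word of $L$ to every cell of $\Lambda$, and the word $\circ$ to every other cell. The \emph{load} of a set of cells is the total length of their words. Put $c_j=6Br_{j+1}^2$ for $j\ge0$.

The process works in rounds $t\in\Z$, and places only units when $t<0$. At the start of round $t$ all rows below $t$ are filled, and $g$ measures height from row $t$. We scan the columns from left to right. At each column $v$ with $g(v)=0$ we fill the first of $T_0,T_1,T_2,\ldots$ that satisfies $\mathrm{load}(T_j)\le c_j$. The process \emph{fails} if it has to examine a lot not contained in $\Lambda$. After the scan $g\ge1$ everywhere, and a \emph{tick} subtracts $1$ from $g$ and starts the next round.

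A \emph{layout} is a partition of the plane into units and lots, obtained by the same scan with arbitrary choices of levels and with all lots inside $\Lambda$. For a lot $T=T_j$ of a layout, let $W(T)$ be the total weight of the assignments of words to $T$ such that
\begin{equation}\label{eq:thresholds}
\mathrm{load}(T_i)>c_i\quad(0\le i<j),\qquad\mathrm{load}(T_j)\le c_j .
\end{equation}
Let $b$ be the total weight of the words of length at most $c_0$. Then $|b-\alpha|\le\alpha/10$. Since $T_i\subset T_j$, the conditions \eqref{eq:thresholds} involve only the cells of $T$. So the total weight of the assignments to $\Lambda$ on which the process does not fail is
\begin{equation}\label{eq:layouts}
Y_N=\sum_{\text{layouts}}b^{\#\{\text{units in }\Lambda\}}\prod_{\text{lots }T}W(T).
\end{equation}

\begin{Lem}\label{lem:exact}
For $0<\zeta<1$ we have $N^{-2}\ln Y_N\to\ln\kappa(\zeta)$.
\end{Lem}

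\begin{proof}
Draw the words independently, with probabilities $\omega(w)/\kappa(\zeta)$. Then $Y_N$ is $\kappa(\zeta)^{N^2}$ times the probability that the process does not fail. Choose $j$ with $\sqrt N\le r<16\sqrt N$, where $r=r_j$. Condition on seeing $\circ$ in all cells within distance $2r$ of the boundary of $\Lambda$. This event has probability $e^{-O(N^{3/2})}$.

Whatever the profile, the lot $T_j$ at a given cell lies in a fixed rectangle of at most $3r^2$ cells. A random word satisfies $\mathbb E\,2^{|w|}\le4$. So the load of this rectangle exceeds $c_j$ with probability at most $4^{3r^2}2^{-c_j}\le2^{-N}$. With probability $1-o(1)$ this happens at no cell. Then all levels are at most $j$, and the process does not fail.
\end{proof}

It remains to generate the sum \eqref{eq:layouts} by local rules in which everything except the blank has tiny weight.

\subsection{Detecting the zeros of the profile}

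A local rule can see the slopes of the profile but not its height. It must nevertheless know when a valley between two lots reaches height $0$. For this we give each column a \emph{label}, consisting of the \emph{class} $\min(g(x),2)$ and possibly a flag.

A \emph{right timer} of length $k$ is a run of $k$ flagged columns, consisting of a right \emph{lead} flag followed by $k-1$ right \emph{body} flags. Left timers are the mirror images. When a lot is filled, it erases all flags in its columns. If its left tip has height $h\ge2$, it then writes a right timer of length $h-1$ starting at $x_L+1$. It treats the right tip symmetrically. By Lemma~\ref{lem:lot}, the two timers lie on the rising parts of the roof and are disjoint. A tick erases every flag that is not followed, in its own direction, by a body flag of that direction.

\begin{Lem}\label{lem:timer}
The labels after a tick are determined by a local rule from the labels and slopes before it. Columns of height at most $1$ have no flag.
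\end{Lem}

\begin{proof}
We claim two invariants.
\begin{enumerate}
\item[(i)] Every lead flag, at a column $x$, begins a timer of length $g(x)-2$ along which $g$ is strictly increasing.
\item[(ii)] Every column of height at least $2$ has a lower neighbor, or a higher neighbor with a lead flag.
\end{enumerate}
Units and ticks preserve both. Now fill a lot. Since $g(x_L)\ge g(x_L+1)$, the lot cannot cover a column of a right timer without covering all earlier columns of that timer, including the lead. The same holds for left timers. Also, a new timer never reaches the opposite end of the lot, so it does not join old body flags. This proves (i). The columns of the lot have lower neighbors, the tips receive timers, and the neighbors of all other columns are unchanged. This proves (ii).

A timer whose lead has been erased continues to shrink from its far end. Hence every flagged column has height at least $3$.

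To update the classes at a tick, we only need to know which columns of class $2$ have height exactly $2$. By (i) and (ii), these are the ones that have a neighbor of class $1$, or a higher neighbor carrying a timer of length one.
\end{proof}

\subsection{Computing the weight inside a lot}

A \emph{sweeping machine} is a nondeterministic one-tape machine whose head travels alternately from one end of the tape to the other. Its transitions have weights, and the weight of a computation is their product. A computation has a unique space-time diagram with one row per sweep, and the validity of this diagram is a local condition. A bounded number of sweeps suffices for each of the following:
\begin{itemize}
\item one step of many multitape machines that work on disjoint intervals of the tape;
\item an addition or comparison of binary numbers written on parallel tracks;
\item sending one bit from every marked position to the next, or erasing every second mark;
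\item testing whether all the simulated machines have halted.
\end{itemize}

The \emph{description} of a lot with $w$ columns is a word of length $w$ over a fixed alphabet. It gives the slopes of the floor and the roof, the thickness of the first column, and the labels before and after filling. It also says which columns are \emph{fresh}, that is, untouched since the last tick. Call a description \emph{correct} if:
\begin{itemize}
\item some column has class $0$, and the leftmost such column $v$ and all columns to its right are fresh;
\item the shape is $T_j$ with root $v$ for some $j\ge1$, where heights are measured from the floor at $v$ and each tip is taken to be one lower than the adjacent roof;
\item the new labels are those prescribed in the previous subsection.
\end{itemize}
For a lot $T$, let $D(T)$ be $|T|$ plus the number of cells of $T$ above the row of its root. Thus $D(T)\le6r_j^2$.

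\begin{Lem}\label{lem:machine}
There is a sweeping machine with $2^{O(B^{1/4})}$ symbols and states that uses $O(B^{1/4}w)$ tape cells and sweeps on inputs of length $w$. Its transition weights are polynomials in $\zeta$ with dyadic coefficients, of modulus at most $1$ for $|\zeta|<2$. It accepts only correct descriptions. On the description of a lot $T$, its accepting computations have total weight $\delta^{-D(T)}W(T)$.
\end{Lem}

\begin{proof}
\emph{Measuring.} For $i=1,2,\ldots$, the machine moves markers outward from $v$ and updates binary counters. In $O(r_i)$ sweeps it finds the tips and the area of $T_i$. It stops when the tips reach or pass the ends of the input, and checks that the description is correct. This stage is deterministic and takes $O(w)$ sweeps. The machine now knows $j$, the areas $|T_0|,\ldots,|T_j|$, and $D=D(T)$. Note that $r_j=\Theta(w)$.

\emph{The words to be counted.} Order the cells of $T$ so that each $T_i$ is an initial segment, and concatenate their words into one word $Z$. For every $i<j$, mark the head of the first word after $T_i$. A marked head has the same weight as the unmarked one, so the enlarged alphabet has norm at most $\frac14$. The gaps between marks grow geometrically by Lemma~\ref{lem:lot}(c). By (S1)--(S3), there is a summary of $Z$ from which we can test that $Z$ consists of $|T_j|$ words of $L$, is correctly marked, and satisfies \eqref{eq:thresholds}.

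Let $n=64r_j$. Such a word has $6Br_j^2<|Z|\le Bn^2$. Cut it into $n^2$ \emph{chunks}: first full chunks of length $B$, then at most one nonempty shorter chunk, and then empty chunks. There are at least $D$ full chunks, and we give the first $D$ of them a \emph{bonus}. Extend the summary so that it counts the bonuses and checks this format. The summary of $k$ consecutive chunks has length $O((Bk)^{1/4})$, and is obtained from those of two parts in time $O((Bk)^{1/4})$.

For each chunk the machine guesses, in one transition, only its summary. This includes its length $l\le B$ and a bonus bit, which may be set only if $l=B$. The transition weight is the total weight of the chunks with that summary, multiplied by $\delta^{-1}$ if the bonus bit is set. There are $2^{O(B^{1/4})}$ possible guesses. Their weights have modulus at most $4^{-l}\le1$ without a bonus, and at most $4^{-B}\delta^{-1}=1$ with one. All other transitions are deterministic and have weight $1$. If the machine merges the $n^2$ summaries in a fixed order and applies the test, then the total accepting weight is $\delta^{-D}W(T)$.

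\emph{Merging.} Let $\nu(x)$ be the exponent of $2$ in $x$. Lay out processors $x=1,\ldots,n$ along the tape, and give processor $x$ a stack and $O(B^{1/4}2^{\nu(x)/2})$ cells. A summary of \emph{rank} $i$ covers $4^i$ chunks.

In period $s=1,\ldots,n$, every processor guesses a summary of rank $0$ and pushes it. Then we perform phases $i=1,\ldots,\nu(s)$. In phase $i$ the multiples of $2^{i-1}$ are active, and each of them has two summaries of rank $i-1$ on top of its stack. It pops and merges them. Each odd multiple sends its result to the next active processor, which merges the two results and pushes a summary of rank $i$.

The active set is obtained by repeatedly erasing every second mark, and phase $i$ takes $O(B^{1/4}2^{i/2})$ sweeps. A stack holds at most two summaries of each rank, so it fits in its space. Since $\sum_{x\le n}2^{\nu(x)/2}=O(n)$, the total space and the total number of sweeps are $O(B^{1/4}n)$. This includes the time for laying out the processors. At the end, processor $n$ holds the summary of all the chunks.
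\end{proof}

We now fit the diagram into the lot. Group $O(B^{1/4})$ tape cells into one column and $O(B^{1/4})$ sweeps into one row, and let the machine idle after it halts. The diagram becomes a rectangle with $w$ columns and $\lceil w/2\rceil$ rows, over an alphabet of size $2^{O(B^{3/4})}$. Fold its two upper corners inward:
\[
(x,i)\mapsto(i,x)\quad\text{if }i>x,\qquad (x,i)\mapsto(w+1-i,\,w+1-x)\quad\text{if }i>w+1-x.
\]
This map fixes the input row, preserves adjacency and is at most three-to-one. Its image is the triangle $i\le\min(x,w+1-x)$. Store rows $2k-1$ and $2k$ of the triangle in the $k$-th cell above the floor of the lot. They fit by Lemma~\ref{lem:lot}(b), and the remaining cells are idle.

Neighbors in the diagram are now at bounded distance, in a direction given by the slope of the floor. The fold lines are drawn by signals from the two ends, and the middle of the triangle by a vertical signal from their meeting point. So the folded diagram is locally checkable, and is determined by the computation.

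\subsection{Local rules}

The \emph{picture} of a layout is obtained by stacking its units and lots in the order in which they were filled, and inserting one extra cell in every column at every tick. We call these cells ticks too. A cell filled in round $t$ at height $i$ lands in row $2t+i$, and the tick of round $t$ lands in row $2t+g(x)$. A tick is \emph{low} if $g(x)=1$, and \emph{high} otherwise. Far from the lots, a picture has units in the even rows and low ticks in the odd rows. We call this pattern the \emph{background}.

To recognize pictures, divide each column into \emph{segments} of three kinds: units and ticks, which are single cells, and lot segments. Each segment has an input label and an output label. It is \emph{fresh} if it lies directly on a tick. Segments in adjacent columns may be \emph{linked}, and a maximal sequence of linked lot segments is a \emph{chain}. Every cell records these data for its segment, including the vertical offsets of the links, and whether it is the top or bottom cell. The one exception is that low ticks, meaning those with input class $1$, record no links. A low tick is linked to a high tick that claims it, and otherwise to the low tick beside it. So units and low ticks each have a single symbol. We impose four rules.
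\begin{enumerate}
\item[(R1)] Linked segments have the same kind. Their bottoms differ in height by at most one, and so do their tops. A segment has at most one link on each side, a tick has two links, and a unit has none. Links do not cross.
\item[(R2)] The output of a segment is the input of the segment above it. A unit is fresh, lies in an even row, and changes class $0$ to class $1$, without flags. A tick has input class at least $1$, and its output follows Lemma~\ref{lem:timer}, with its link offsets as slopes. A low tick has no flag and lies in an odd row.
\item[(R3)] The two end segments of a chain have at most two cells. Let $y_L$ and $y_R$ be the rows of their top cells. In the column left of the chain, a segment begins in row $y_L$ and is linked to the segment directly above the first segment of the chain. The last segment is fresh, and the tick under it is linked to a tick in row $y_R-1$ of the next column.
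\item[(R4)] Each chain contains the folded diagram of an accepting computation on its own description.
\end{enumerate}
These rules have bounded range, independent of $B$.

\begin{Lem}\label{lem:rules}
The configurations that obey (R1)--(R4) and equal the background outside $[0,N)\times[0,2N)$ are exactly the pictures of layouts, with one accepting computation chosen in each lot.
\end{Lem}

\begin{proof}
A picture obeys the rules, and only (R3) needs comment. Earlier lots of the same round lie left of the root, so the right tip of a lot is fresh. After a lot is filled, $g(x_L)<g(x_L+1)$. By Lemma~\ref{lem:lot}(a), the next lot or tick to cover column $x_L+1$ also covers $x_L$. Conversely, the next one to cover $x_L$ is a tick or has its root further right, so it covers $x_L+1$. This is (R3).

Now take a configuration that obeys the rules. Links give order-preserving bijections between the ticks of adjacent columns. So the ticks form curves, which we number by $t\in\Z$ as in the background far below. Assume that up to curve $t-1$ the configuration is the picture of a scan, with the true labels. We consider the units and chains between curves $t-1$ and $t$, and call them \emph{pieces}. Each piece has a root of class $0$, and it lies on curve $t-1$ in all its columns from the root onward. Distinct pieces have distinct roots.

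\emph{The pieces are stacked in the order of their roots.} Let $P$ and $P'$ have roots $v<v'$ and share a column. Links do not cross, so one of them is above the other in all shared columns. Suppose that $P$ is above. Then all shared columns are left of $v$, because from $v$ onward $P$ lies on the curve. But then $P'$ contains a column left of $v$ as well as $v'$, so it contains $v$. This is a contradiction.

Add the pieces in the order of their roots. Each piece then rests on the current profile and reads the current labels.

\emph{Each chain sees the true heights of its tips.} Let $P$ be a chain with root $v$. No earlier piece reaches column $v$, so none reaches $x_R$. By (R3), the first free row in column $x_R$ is $y_R$. In column $x_L$, the segment beginning in row $y_L$ continues above $P$, so it is added after $P$. The segment below it ends in row $y_L-1$. If that segment were added after $P$, it would also continue above $P$ in column $x_L+1$. Its top would then jump by at least two, contrary to (R1). So the first free row in column $x_L$ is $y_L$. By (R4), $P$ is a lot of the current profile and writes the true labels.

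\emph{No column is skipped.} A column of class $0$ must be covered before the next tick, by (R2). The lowest piece covering it has its root at or left of it, because the root of a chain is its leftmost column of class $0$. So every column that still has height $0$ when the scan reaches it is a root. By Lemma~\ref{lem:timer}, curve $t$ outputs the true labels. This completes the induction.

Finally consider the supports. The tick of round $t$ in column $x$ is high exactly when the cell $(x,t+1)$ belongs to a lot from round $t$ or earlier. A lot from round $t$ has its root in row $2t$ of the picture. If the highest lot cell of a column is in row $s$ of the layout, then that column of the picture differs from the background in row $2s$ and in no higher row. So the lots lie in $\Lambda$ exactly when the picture equals the background outside the given box.
\end{proof}

\subsection{Proof of the main lemma}

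\begin{proof}[Proof of Lemma~\ref{lem:main}]
Give a unit weight $b$, a low tick weight $1$, and a high tick weight $\delta$. Give a cell of a lot weight $\delta$ times the weights of the transitions stored in it. By the last paragraph of the previous proof, high ticks correspond bijectively to the cells of lots above the rows of their roots. So a picture has $\sum_TD(T)$ factors $\delta$. These cancel the factors $\delta^{-D(T)}$ of Lemma~\ref{lem:machine}. By Lemma~\ref{lem:rules} and \eqref{eq:layouts}, the valid configurations in the box have total weight $Y_N$.

Merge rows $2t$ and $2t+1$ into one row. The rules are now invariant under all translations, and the background is a single blank symbol of weight $b$. There are $2^{O(B^{3/4})}$ other symbols. Each contains a lot cell or a high tick, so its weight has modulus at most $\delta$.

Let $R\ge2$ be an absolute constant such that the rules can be checked in $R\times R$ windows. Use the allowed windows as tiles, and their overlaps with adjacent windows as colors. An all-blank overlap has color $0$, and all other tiles have weight $0$. Put $\theta=2^{-\lfloor2B/R^2\rfloor}$, so that $\theta^{R^2}\ge\delta$. The weight of a window is the weight of its lower left symbol, multiplied by $\theta$ for each of its non-blank symbols, and divided by $\theta^{R^2}$ if the lower left symbol is non-blank. Every symbol lies in $R^2$ windows, so the powers of $\theta$ cancel, and
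\begin{equation}\label{eq:ZY}
Z_n=b^{\,n^2-N^2}\,Y_N,\qquad N=n-R+1\ge1.
\end{equation}

We have $\mathsf w(\mathbf0)=b$ with $|b|\ge0.9\alpha$. Every other tile has weight of modulus at most $\theta=2^{-\Omega(B)}$, while $|\Gamma|=2^{O(B^{3/4})}$. Given $Q_0$, let $Q$ be the least power of two that is at least $\max(Q_0,2|\Gamma|)$. For large $B$ we then have
\[
\varepsilon:=\sum_{\tau\ne\mathbf0}|\mathsf w(\tau)/b|\le Q^{-4}\qquad\text{for all }|\zeta|<2 .
\]
At $\zeta=-1$ the weights are dyadic and $b>0$, which gives \eqref{eq:small}.

It remains to find the growth rate at $\zeta=-1$. Split the non-blank tiles of a coloring into connected components. This writes $Z_n/b^{n^2}$ as the partition function of a gas of non-adjacent connected subsets of $\Z^2$, in which a set $S$ has weight of modulus at most $\varepsilon^{|S|}$. By the theorem of Koteck\'y and Preiss~\cite{kp}, if $\varepsilon$ is below an absolute constant, such a partition function is nonzero. Moreover, its logarithm is given by a convergent cluster expansion and has modulus $O(n^2)$.

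Hence, for large $Q_0$, the functions $n^{-2}\ln Z_n$ are analytic and uniformly bounded in $|\zeta|<2$, and real for real $\zeta$. In particular $Z_n>0$ at $\zeta=-1$. By Lemma~\ref{lem:exact} and \eqref{eq:ZY}, they converge to $\ln\kappa(\zeta)$ for $0<\zeta<1$. The function $\ln\kappa(\zeta)$ is analytic in the disk, since $|\kappa(\zeta)-\alpha|\le\alpha/10$. By Vitali's theorem the convergence holds throughout the disk. At $\zeta=-1$ we obtain $n^{-2}\log_2Z_n\to\log_2\kappa=\log_2y-e$.
\end{proof}

\section{Complexity of the capacity under SSM}

The class $\Pone$ of Valiant~\cite{valiant} consists of the functions $f(N)$ that count the accepting computations of a polynomial-time nondeterministic machine on the unary input $1^N$. A typical member is the number of self-avoiding walks of length $N$ in $\Z^2$. The inclusion $\Pone\subseteq\FP$ says that all these functions are computable in time $\mathrm{poly}(N)$. It would put every unary NP language in P, and so imply $\mathrm E=\mathrm{NE}$~\cite{book}. By \emph{computing a real in polynomial time} we mean attaining error $2^{-n}$ in time $\mathrm{poly}(n)$.

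\begin{Thm}\label{thm:complexity}\
\begin{enumerate}
\item The capacity of every hard code with SSM is computable in polynomial time with an oracle in $\Pone$.
\item For every $f\in\Pone$ there is a hard code with SSM whose capacity $C$ is polynomial-time equivalent to $f$. In fact, for some integers $m$ and $c$,
\[
C=m+\sum_{N\ge2}f(N)\,4^{-N^c}.
\]
\end{enumerate}
Hence the capacities of all hard codes with SSM are computable in polynomial time if and only if $\Pone\subseteq\FP$.
\end{Thm}

\begin{proof}
The first part follows from the sequential cavity method~\cite{gk,wyz}. Let $F_t$ consist of the sites of $[-t,t]^2$ that are lexicographically at least the origin. Let $p_t$ be the probability that a uniform codeword on $F_t$ has the safe symbol at the origin. Write $1/N_n$, the probability of the all-safe codeword, as a product of conditional probabilities in lexicographic order. Each factor is at least the reciprocal of the alphabet size. By SSM, all but $O(nt)$ of the factors are within $O(e^{-\gamma t})$ of $p_t$. So $|C+\log_2p_t|=O(e^{-\gamma t})$. The number $p_t$ is the ratio of the numbers of codewords on $F_t\setminus\{0\}$ and on $F_t$, and one function in $\Pone$ supplies both.

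For the second part, choose $d$ so that for $N\ge2$ the value $f(N)$ counts the strings in $\{0,1\}^{N^d}$ accepted by a polynomial-time verifier. Let $p\ge3$ be large and put $c=pd$. Use two bit letters and one filler letter, each of weight $\frac14$. Let $L$ consist of the words of length $N^c$, $N\ge2$, that have bits exactly at the positions $i^p$ for $1\le i\le N^d$, and whose bits form an accepted string. A factor of length $n$ contains at most $1+n^{1/p}$ bits. So for large $p$ both the merging in (S3) and the verifier run within the time bound. The value $x=\sum_{N\ge2}f(N)4^{-N^c}$ of this scheme is in $\K$, and Theorem~\ref{thm:main} provides the code.

For $M\ge2$ we have $f(M)\le2^{M^d}$ and $M^c-(M-1)^c\ge\frac12M^d+M$. Therefore
\[
0\le4^{N^c}\sum_{M>N}f(M)4^{-M^c}\le\sum_{M>N}4^{-M}<\frac1{12}.
\]
So $x$ is computable in polynomial time from $f$. Conversely, rounding an approximation of $4^{N^c}x$ gives the integer $I_N=\sum_{2\le M\le N}f(M)4^{N^c-M^c}$, and $f(N)=I_N-4^{N^c-(N-1)^c}I_{N-1}$.
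\end{proof}

\section{Conclusions}

Up to an integer shift, strong spatial mixing allows every algebraic and every closed-form capacity, and the digits of such capacities are exactly as hard to compute as unary counting. In particular, the approximation schemes derived from SSM cannot be improved to time $\mathrm{polylog}(1/\epsilon)$ for all hard codes unless $\Pone\subseteq\FP$.

Our results fall short of an exact description of the set of these capacities, since we do not show that all of them belong to $\K$. It would be interesting to know whether they form a group modulo the integers. Our codes also have large alphabets, so the results say nothing about the arithmetic nature or the complexity of particular binary constraints such as hard squares or non-attacking kings.

\begin{thebibliography}{99}

\bibitem{merge} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.} 38, 2013.

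\bibitem{baxter} R.~J. Baxter. Hard hexagons: exact solution. \emph{J. Phys. A} 13:L61--L70, 1980.

\bibitem{book} R.~V. Book. Tally languages and complexity classes. \emph{Information and Control} 26:186--193, 1974.

\bibitem{chow} T.~Y. Chow. What is a closed-form number? \emph{Amer. Math. Monthly} 106:440--448, 1999.

\bibitem{dobrushin} R.~L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. \emph{Theory Probab. Appl.} 13:197--224, 1968.

\bibitem{fps} P.~Flajolet, M.~Pelletier and M.~Soria. On Buffon machines and numbers. In \emph{SODA}, 2011.

\bibitem{gk} D.~Gamarnik and D.~Katz. Sequential cavity method for computing free energy and surface pressure. \emph{J. Stat. Phys.} 137:205--232, 2009.

\bibitem{gs} S.~Gangloff and M.~Sablik. Quantified block gluing, aperiodicity and entropy of multidimensional SFT. arXiv:1706.01627.

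\bibitem{hm} M.~Hochman and T.~Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Ann. of Math.} 171:2011--2038, 2010.

\bibitem{joyce} G.~S. Joyce. On the hard-hexagon model and the theory of modular functions. \emph{Phil. Trans. Roy. Soc. London A} 325:643--702, 1988.

\bibitem{kp} R.~Koteck\'y and D.~Preiss. Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.} 103:491--498, 1986.

\bibitem{leiserson} C.~E. Leiserson. Area-efficient graph layouts (for VLSI). In \emph{FOCS}, 1980.

\bibitem{lind} D.~A. Lind. The entropies of topological Markov shifts and a related class of algebraic integers. \emph{Ergodic Theory Dynam. Systems} 4:283--300, 1984.

\bibitem{mp} B.~Marcus and R.~Pavlov. Computing bounds for entropy of stationary $\Z^d$ Markov random fields. arXiv:1204.2612.

\bibitem{pavlov} R.~Pavlov. Approximating the hard square entropy constant with probabilistic methods. \emph{Ann. Probab.} 40:2362--2399, 2012.

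\bibitem{ps} R.~Pavlov and M.~Schraudner. Entropies realizable by block gluing $\Z^d$ shifts of finite type. \emph{J. Anal. Math.} 126:113--174, 2015.

\bibitem{raney} G.~N. Raney. Functional composition patterns and power series reversion. \emph{Trans. Amer. Math. Soc.} 94:441--451, 1960.

\bibitem{valiant} L.~G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.} 8:410--421, 1979.

\bibitem{valiant-hol} L.~G. Valiant. Holographic algorithms. \emph{SIAM J. Comput.} 37:1565--1594, 2008.

\bibitem{wyz} Y.-K. Wang, Y.~Yin and S.~Zhong. Approximate capacities of two-dimensional codes by spatial mixing. arXiv:1401.4831.

\end{thebibliography}

\end{document}
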